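\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\Le}{L_{\rm err}}

\begin{document}

\title{A Single-Chain Analysis of Hierarchical Stitching for Coded Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Chang, and Chang proposed a hierarchical stitching algorithm for coded compressed sensing, and stated bounds on its expected list sizes and its error probability. Their theorem places no condition on the number $b$ of information bits in a sub-block. We show that it is false in that generality, whichever hash functions are used. We then give a short proof of all its conclusions, with the same constants, under a lower bound on $b$ that has the right order in the worst case. The proof computes the survival probability of one fixed chain of sub-blocks and sums over chains. It needs no independence between candidate lists.
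\end{abstract}

\section{Introduction}

In unsourced multiple access \cite{poly}, many devices share a codebook, and the receiver has to find the set of transmitted messages. Coded compressed sensing (CCS) \cite{ccs} makes this tractable by sending each message as $n$ short sub-blocks, which the receiver recovers slot by slot and then joins with the help of parity bits. The decoder in \cite{ccs} joins them from left to right. Lin, Chang, and Chang \cite{lcc} join them along a binary tree, so that different merges can run at the same time. Their main result, \cite[Theorem 4]{lcc}, gives a parity allocation meant to keep every expected list size below $(1+C)K$ for $K$ users, and it bounds the probability of a recovery error. We know of no other proof or correction of that theorem.

The argument in \cite{lcc} is a recursion on random list sizes, and it meets three difficulties: (i) (Spliced parity bits) the hashing assumption compares two whole hash values, whereas a check compares one hash value with pieces of several others, (ii) (Shared hash functions) the expected product of two list sizes is factored, although both lists depend on the same random hash functions, and (iii) (Short sub-blocks) the number $b$ of information bits in a sub-block never enters, although users with equal fragments weaken the checks, as was observed for the tree code in \cite{ccs}.

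The third difficulty makes the theorem false, so \emph{it cannot be proved exactly as printed}. In this letter we keep the algorithm, the parity allocation, and the conclusions, and we add one hypothesis, a lower bound on $b$. We follow one chain of sub-blocks through the whole tree. Up to a small error, it survives with a probability that is an explicit product, and the distributive law adds up these products.

Summing over sequences of user indices is also the starting point of the exact analysis of the tree code in \cite{ccs}, and similar sums are used for Wagner's $k$-tree algorithm in \cite{ktree}. Our estimate for one check is the collision proof of the leftover hash lemma \cite{iz,hill}, which we write out. The closing numerical induction and the use of Markov's inequality are those of \cite{lcc}.

The contributions are as follows.

\noindent (i) A proof of the corrected theorem, in which one identity between numbers replaces the three-part lemma on random lists in \cite{lcc}. Most of its length is spent on the first difficulty, a step that \cite{lcc} only asserts.

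\noindent (ii) An exact formula for the expected list sizes when each node has its own random linear hash and the fragments in each slot are distinct. In this setting the probabilistic part of the proof takes three sentences.

\noindent (iii) Counterexamples showing that the hypothesis on $b$ can be neither removed nor lowered in order.

\section{The stitching problem}

User $i\in\{1,\ldots,K\}$ has a message $w_i=(w_i(0),\ldots,w_i(n-1))$ made of $n$ \emph{fragments} of $b$ bits. The $j^{th}$ sub-block of its codeword is $w_i(j)$ followed by parity bits, and all users apply the same encoder. For each slot $j$, the receiver sees the unlabeled set of the $j^{th}$ sub-blocks. Recovery is correct if its output is the set of transmitted codewords.

Call a codeword \emph{covered} if each of its sub-blocks appears in the corresponding slot (see \cite{achannel} for decoding by this criterion). A standard leave-one-out argument gives the following lower bound, which we use only for a counterexample.

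\begin{proposition}\label{prop:cover}
Let the messages be independent and uniform. Fix an encoder that can produce at most $D$ different sub-blocks in each slot. Then some codeword that was not sent is covered with probability at least
\[
1-\frac{nD}{K+1}-K2^{-nb}.
\]
\end{proposition}

\begin{IEEEproof}
Draw a message for one more user, who stays silent. In a given slot, at most $D$ of the $K+1$ users hold a sub-block that nobody else holds. By symmetry, the silent user is among them with probability at most $D/(K+1)$. Its message equals a transmitted one with probability at most $K2^{-nb}$. Now apply the union bound.
\end{IEEEproof}

\section{Hierarchical stitching}

We recall the scheme of \cite{lcc} and then analyze it. Throughout, $n=2^M$ with $M\ge1$.

\subsection{Complete binary tree}

The slots are the leaves of a complete binary tree. Its nodes at level $m$ are $(m,\ell)$, $0\le\ell<2^m$, with the root at level $0$ and the leaves at level $M$. For a node $t$, let $J_t$ be the set of leaves in its subtree, and let $w|_t=(w(j))_{j\in J_t}$.

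\subsection{Parity bits}

A sub-block carries $u_m$ parity bits for each level $m<M$. Put
\[
r_m=u_m2^{M-m},\qquad q_m=2^{-r_m},\qquad r=\max_m r_m .
\]
Level $m$ has a hash function $h_m$ from $b2^{M-m}$ bits to $r_m$ bits. To encode $w$, for every node $t$ at level $m$ one cuts $h_m(w|_t)$ into pieces of $u_m$ bits, indexed by $j\in J_t$, and stores piece $j$ in sub-block $j$.

\subsection{The stitching algorithm}

A \emph{chain} at a node $v$ consists of one received sub-block from each slot in $J_v$. Let $x$ be its sequence of fragments, and let $t$ be a node at level $m<M$ in the subtree of $v$. The chain \emph{passes the check at $t$} if its level $m$ parity bits in the slots $J_t$ spell $h_m(x|_t)$.

Starting from the received sets, the algorithm concatenates the chains kept at the two children of a node, and keeps those that pass the check at that node. The chains kept at $v$, called \emph{candidates}, are thus those that pass every check in the subtree of $v$. The output is the set of candidates at the root, which is the set of covered codewords.

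A candidate is \emph{erroneous} if it is not part of a transmitted codeword. We write $L(m,\ell)$ and $\Le(m,\ell)$ for the numbers of candidates and of erroneous candidates at $(m,\ell)$. Transmitted codewords are always output, so recovery is correct if and only if $\Le(0,0)=0$.

\subsection{Analysis}

\begin{definition}[uniform hashing \cite{lcc}, cf.\ \cite{cw}]
A random function $h$ into a set of size $N$ satisfies the \emph{uniform hashing assumption} if $\pr(h(a)=h(a'))=1/N$ whenever $a\ne a'$.
\end{definition}

The assumptions of \cite{lcc} are these.

\noindent (A1) Each $h_m$ satisfies the uniform hashing assumption.

\noindent (A2) The information bits are independent and unbiased.

\noindent We read (A1) with the convention, left implicit in \cite{lcc}, that the hash functions are drawn independently of one another and of the messages. We also treat the following alternative.

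\noindent (R) The messages are fixed, and the $K$ fragments in each slot are distinct. In place of $h_m$, each node at level $m$ uses its own independent, uniformly random binary linear map.

An \emph{assignment} at $v$ is a map $\sigma:J_v\to\{1,\ldots,K\}$. It selects the chain whose $j^{th}$ sub-block comes from user $\sigma(j)$, and it \emph{survives} if this chain is a candidate. A node $t$ in the subtree of $v$ is \emph{mixed} if $\sigma$ is not constant on $J_t$. Only checks at mixed nodes can fail. The \emph{weight} of $\sigma$ is
\[
W(\sigma)=\prod_{t\text{ mixed}}q_{\,\mathrm{level}(t)} .
\]

\begin{lemma}\label{lem:chain}
Every assignment $\sigma$ satisfies
\[
|\pr(\sigma\text{ survives})-W(\sigma)|\le\epsilon,
\]
where (i) $\epsilon=0$ under (R), and (ii) $\epsilon=2^{(r-b)/2}$ under (A1) and (A2).
\end{lemma}

\begin{IEEEproof}
Let $x(j)=w_{\sigma(j)}(j)$. The check at $t$ asks, for each $j\in J_t$, that the hashes of $x|_t$ and $w_{\sigma(j)}|_t$ agree in piece $j$.

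(i) If $t$ is mixed, then $x|_t\ne w_{\sigma(j)}|_t$, since $x|_t$ contains a fragment of another user. Each parity bit at a mixed node therefore agrees with probability $1/2$. These events are independent, because each bit comes from its own row of a random matrix.

(ii) Split the check at each mixed node $t$ into \emph{tests} $(t,i)$, one for each user $i\in\sigma(J_t)$. Test $(t,i)$ compares the pieces $j$ with $\sigma(j)=i$. Give a test that compares $s$ bits the value $p=2^{-s}$, and discard it if $s=0$. Then each $p$ is at most $1/2$, and the product of the values is $W(\sigma)$. Order the tests by level, deepest first. Let $F$ be the event that a given test passes, and $E$ the event that all earlier tests pass. It suffices to show that
\begin{equation}\label{eq:step}
|\pr(E\cap F)-p\,\pr(E)|\le\epsilon/2 .
\end{equation}
Indeed, let $\delta_k$ be the absolute difference between the probability that the first $k$ tests pass and the product of their values. Then $\delta_0=0$, and \eqref{eq:step} gives $\delta_k\le\delta_{k-1}/2+\epsilon/2$, so $\delta_k\le\epsilon$.

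Let the test be $(t,i)$, at level $m$, and put $N=2^{r_m}$. As $t$ is mixed, some $j\in J_t$ has $\sigma(j)\ne i$. The fragment $X=w_i(j)$ is not used in $x$. Condition on all other fragments and on all hash functions except $h_m$, and let $g(a)$ be the value of $h_m(w_i|_t)$ when $X=a$. By (A1), $g$ satisfies the uniform hashing assumption.

Deeper tests do not involve $h_m$. The other tests at level $m$ concern another user or a disjoint set of slots, so they do not involve $X$. Hence $E=\{X\in A,\ h_m\in H\}$ for fixed sets $A$ and $H$. Also $F=\{g(X)\in Y\}$, where $Y$ is a set of $pN$ hash values determined by $h_m$. For each of the $N$ hash values $y$, define
\[
d(y)=2^{-b}\Big(|\{a\in A:g(a)=y\}|-\frac{|A|}{N}\Big).
\]
Counting the ordered pairs in $A$ that collide under $g$ gives
\[
\ex\sum_y d(y)^2
=4^{-b}\Big(|A|+\frac{|A|(|A|-1)}{N}-\frac{|A|^2}{N}\Big)\le2^{-b}.
\]
If we also condition on $h_m$, the difference in \eqref{eq:step} is $\sum_{y\in Y}d(y)$ when $h_m\in H$, and zero otherwise. Since $\sum_y d(y)=0$, its absolute value is at most $\frac12\sum_y|d(y)|$. By the Cauchy--Schwarz inequality, this has mean at most $\frac12\sqrt{N2^{-b}}\le\epsilon/2$. Removing the conditioning proves \eqref{eq:step}.
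\end{IEEEproof}

Case (a) of the next theorem is \cite[Theorem 4]{lcc} with the hypothesis \eqref{eq:b} added. It does not require the sub-blocks of different users to be distinct.

\begin{theorem}\label{thm:main}
Let $C>0$, and let the parity allocation satisfy
\begin{align}
u_{M-1}&\ge\frac12\log_2\frac KC,\label{eq:u1}\\
u_m&\ge\frac1{2^{M-m}}\log_2\frac{(1+C)^2K}{C},\quad 0\le m\le M-2.\label{eq:u2}
\end{align}
Assume either (a) that (A1) and (A2) hold and
\begin{equation}\label{eq:b}
b\ge3r+2(n-1)\log_2K,
\end{equation}
or (b) that (R) holds. Then at every node $\ex[\Le(m,\ell)]\le CK$ and $\ex[L(m,\ell)]\le(1+C)K$, and recovery fails with probability
\begin{equation}\label{eq:err}
\pr(\Le(0,0)\ge1)\le2^{-u_02^M}(1+C)^2K^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $Z_m$ be the total weight of the assignments at a node of level $m$, so $Z_M=K$. For $m<M$, an assignment is a pair of assignments at the two children. The $K$ constant ones have weight $1$, and any other pair $(\sigma',\sigma'')$ has weight $q_mW(\sigma')W(\sigma'')$. The nonconstant assignments thus have total weight
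\begin{equation}\label{eq:Z}
Z_m-K=q_m(Z_{m+1}^2-K).
\end{equation}
Put $B_M=K$, and $B_m=(1+C)K$ for $m<M$. Conditions \eqref{eq:u1} and \eqref{eq:u2} say that $q_mB_{m+1}^2\le CK$, so \eqref{eq:Z} gives $Z_m\le B_m$ by induction.

Every erroneous candidate is selected by a surviving nonconstant assignment. A node has at most $K^n$ assignments, and $K^n\epsilon\le K2^{-r}\le Kq_m$ in both cases (a) and (b). By Lemma~\ref{lem:chain}, for $m<M$,
\begin{align*}
\ex[\Le(m,\ell)]&\le q_m(Z_{m+1}^2-K)+K^n\epsilon\\
&\le q_mB_{m+1}^2\le CK .
\end{align*}
Leaves have no erroneous candidates, and $L\le K+\Le$ at every node. Markov's inequality, applied to $\ex[\Le(0,0)]\le q_0B_1^2$, gives \eqref{eq:err}.
\end{IEEEproof}

Under (R), different assignments select different chains. Hence $\ex[L(m,\ell)]=Z_m$ exactly, for every parity allocation.

We next show that case (a) needs a condition like \eqref{eq:b}. The messages in the following examples satisfy (A2), and the allocations satisfy \eqref{eq:u1} and \eqref{eq:u2}. The first two use $n\ge32$ and
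\begin{equation}\label{eq:family}
C=1,\quad K=2^{n-2},\quad u_0=3,\quad u_m=2^m\ \ (m\ge1).
\end{equation}
Here $r_0=3n$, and $r_m=n=\log_2(4K)$ for $m\ge1$. The right side of \eqref{eq:err} is $2^{-n-2}$.

\begin{example}[failure for all hash functions]\label{ex:all}
Take \eqref{eq:family} and fix any hash functions. The sub-block in a slot is determined by its fragment, the same user's fragment in the sibling slot, and its $n/2+1$ parity bits of levels $0,\ldots,M-2$. So Proposition~\ref{prop:cover} applies with $D=2^{2b+n/2+1}$, and recovery fails with probability at least
\[
1-n2^{2b+3-n/2}-2^{n-2-nb}.
\]
By averaging, the same holds for random hash functions. For each fixed $b\ge2$ this tends to $1$ as $n\to\infty$. For $n=64$ and $b=8$ it exceeds $0.99$, whereas \cite[Theorem 4]{lcc} asserts a failure probability of at most $2^{-66}$.
\end{example}

\begin{example}[the term $n\log_2K$]\label{ex:order}
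Take \eqref{eq:family} with $3n\le b<n^2/4-2n$. View the input $a$ of $h_m$ as an element of a binary field, and let $h_m(a)$ be the first $r_m$ bits of $\gamma_ma$, where the $\gamma_m$ are independent uniform field elements. This satisfies (A1), as $\gamma_m(a-a')$ is uniform for $a\ne a'$.

The fragments in every slot are distinct with probability at least $1-nK^22^{-b-1}\ge1/2$. Independently, $\gamma_{M-1}=0$ with probability $2^{-2b}$. Fix such messages and this value of $\gamma_{M-1}$. The root then has $K^n$ different chains, and they pass all checks at level $M-1$. For a given chain, the remaining checks are $3n+n(n/2-2)=n^2/2+n$ homogeneous linear equations in the bits of $\gamma_0,\ldots,\gamma_{M-2}$. They hold with probability at least $2^{-n^2/2-n}$. Therefore
\[
\ex[L(0,0)]\ge2^{-2b-1}K^n2^{-n^2/2-n}>2^{n-1}=(1+C)K .
\]
For these parameters \eqref{eq:b} reads $b\ge2n^2+3n+4$, which is within a factor $8+o(1)$ of what the list size bound requires. We do not claim that \eqref{eq:err} alone requires so large a $b$.
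\end{example}

\begin{example}[the term $r$]\label{ex:copy}
Let $b\le\min_mu_m$. With probability $q_m$ let $h_m$ be zero, and otherwise let its piece $j$ be fragment $j$ padded with zeros. The latter map is injective, so (A1) holds. Yet the parity bits of a sub-block depend only on its own fragment, and every chain passes every check. For $M=1$, $K=2$, $C=1$, and $u_0=b\ge3$, recovery fails with probability $(1-2^{-b})^2$. This exceeds the right side of \eqref{eq:err}, which is $16\cdot4^{-b}$. So $b=r/2$ is not enough, even with two users and two slots.
\end{example}

Finally, consider the numerical example of \cite{lcc}: $K=300$, $M=5$, $C=9$, and $(u_0,\ldots,u_4)=(1,1,2,3,3)$, for which a recovery probability of about $0.998$ is stated. With $b=1$ and the hash functions of Example~\ref{ex:copy}, all $2^{32}$ codewords are output with probability at least $1-2^{-294}$. Theorem~\ref{thm:main}(a) establishes the stated figure for all hash functions satisfying (A1) once $b\ge607$, which is far beyond the sub-block lengths used in practice. Much less is needed with a separate random linear map at each node. Then \eqref{eq:Z} gives $Z_0-K<2.2\times10^{-5}$. Under (A2), two fragments coincide in some slot with probability at most $n\binom K22^{-b}$. For $b\ge30$, recovery is therefore correct with probability at least
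\[
1-2.2\times10^{-5}-32\binom{300}{2}2^{-30}>0.998 .
\]

\end{document}
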